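\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\maxrank}{\boldsymbol{R}}
\newcommand{\tg}{\mathfrak{t}}

\title{Maximum rank of $n\times n\times p$ tensors with an invertible slice,\\ for fixed $p\ge 70$ over algebraically closed fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
The rank of a tensor is the least number of terms in a canonical polyadic decomposition (CPD) of it.
For fixed $p$, counting parameters shows that some $n\times n\times p$ tensors have rank at least $\frac{p}{2}n-O(1)$.
The classical upper bound of Atkinson, Stephens and Lloyd is $\frac{p+1}{2}n$, so even the coefficient of $n$ is in question.

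We work over an algebraically closed field and fix $p\ge 70$.
We prove that every $n\times n\times p$ tensor whose slices span an invertible matrix has rank at most $\frac{p}{2}n+o(n)$, which is optimal up to the error term.
Atkinson and Lloyd obtained this coefficient for even $p$ under the further assumption that the determinant of the tensor has no repeated factor.
For arbitrary tensors we do not close the gap, but we lower the upper bound to $(\frac p2+\frac6{13})n+o(n)$.

\section{Introduction}
A \textit{rank-$R$ CPD} of a tensor $T\in\F^{m\times n\times p}$ is an expression $T=\sum_{0\le i<R}a_i\otimes b_i\otimes c_i$.
The least possible $R$ is written $\rk(T)$, and $\maxrank(m,n,p)$ is the largest rank that occurs in this shape.
By a \textit{slice} of $T$ we mean any linear combination of the $p$ matrices $T_{:,:,h}$.
Throughout, $\F$ is algebraically closed, of any characteristic.

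We fix $p$ and let $n$ grow.
In this regime Yang \cite{yang} compares two lower bounds on $\maxrank(n,n,p)$.
The substitution method gives $\frac32n-O(1)$ for $p=2$ and $\frac74n-O(1)$ for $p=3$, both by tensors with an invertible slice.
For $p\ge4$ it is overtaken by the counting bound
\begin{equation}\label{eq:count}
\rk(T)\ge\frac{pn^2}{2n+p}\ge\frac p2n-\frac{p^2}{4}\qquad\text{for generic }T.
\end{equation}
So with few slices, special tensors beat the counting bound by a multiple of $n$.
Our main result is that with many slices, tensors with an invertible slice cannot do so.

\begin{theorem}\label{thm:main}
Fix $p\ge70$ and let $\F$ be algebraically closed.
If $T\in\F^{n\times n\times p}$ has a slice of rank $n-d$, then
\[\rk(T)\le \frac p2n+d+o(n),\]
where the error term depends only on $p$ and $n$.
In particular, the maximum rank of such a tensor with an invertible slice is $\frac p2n+o(n)$.
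\end{theorem}

A separate argument for large $d$ gives a bound with no assumption on the tensor:

\begin{theorem}\label{thm:all}
For fixed $p\ge70$ and algebraically closed $\F$, we have $\maxrank(n,n,p)\le\left(\frac p2+\frac6{13}\right)n+o(n)$.
\end{theorem}

The proof builds a CPD a few slices at a time.
Once the CPD contains $n$ independent terms, further slices cost $\frac n2$ terms each (Section \ref{sec:append}), so the difficulty is to handle the first slices without waste.
In Section \ref{sec:first} we do this up to a loss equal to the number of times a small tensor repeats inside those slices.
In Section \ref{sec:max} we show that such repetition, in another group of slices, saves as many terms as were lost.

\section{Previous work}
\begin{itemize}
\item Few slices: the case $p=2$ is settled by Kronecker's normal form \cite{jaja}.
The lower bound for $p=3$ is stated in \cite{as}; see \cite{yang} for a proof.

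\item General $p$: over $\mathbb{C}$, Atkinson and Stephens \cite{as} and Atkinson and Lloyd \cite{al} proved $\maxrank(n,n,p)\le\frac{p+1}2n$.
Sumi, Miyazaki and Sakata \cite{sms} extended this to $\mathbb{R}$.
We know of no published improvement of the coefficient of $n$ for any fixed $p\ge4$.

\item The closest result to Theorem \ref{thm:main} is also in \cite{al}.
For even $p$, it gives $\rk(T)\le\frac p2n$ if the polynomial $\det(\sum_hx_hT_{:,:,h})$ is nonzero and has no repeated factor.
The second condition supplies two simultaneously diagonalizable slices from which to start.
We assume only the first condition.

\item Comparison with generic rank: maximum rank is at most twice generic rank \cite{bt}.
Buczy\'nski and Micha{\l}ek \cite{bm} recently showed that the two agree up to $O(n^{3/2})$ when all three sides grow in proportion to $n$.
Their theorem does not cover fixed $p$.
\end{itemize}

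We take from \cite{as} the idea of adding diagonal matrices to later slices for free, and from \cite{bm} the use of cancelling terms with a surjective derivative.
The chains in Section \ref{sec:first} are a version of two-sided Lanczos iteration \cite{lanczos} for several matrices.
Our arguments for their independence follow the theory of locally dependent operators \cite{bs}.
The grid in Lemma \ref{lem:grid} is in the spirit of interference alignment \cite{cj}.
We claim no novelty for Lemmas \ref{lem:max}--\ref{lem:grid} or Lemma \ref{lem:block}(a).

\subsection{Notation}
\begin{itemize}
\item We view $T$ as a matrix whose entries $T_{i,j}$ lie in $\F^p$.
Standard basis vectors are $e_0,e_1,\dots$
\item $GTH$ is obtained by multiplying each slice by $G$ on the left and $H$ on the right.
We write $\tg(T)$ for the linear space $\{GT+TH\}$, where $G,H$ range over all square matrices.
\item A CPD $\sum_ia_i\otimes b_i\otimes c_i$ \textit{uses} the matrices $a_i\otimes b_i$. We allow $c_i=0$.
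\item A \textit{frame} is a list of $n$ matrices $a_i\otimes b_i$ in which the $a_i$ form a basis of $\F^n$, and so do the $b_i$.
\item ``Open'' refers to the Zariski topology, and ``generic'' means ``in some nonempty open set''.
\item Implicit constants may depend on all parameters that are declared fixed.
\end{itemize}

\section{Preliminaries}
The first lemma is standard \cite{flanders}.

\begin{lemma}\label{lem:max}
If $M'(\ker M)\not\subseteq\im M$, then $\rk(M+\lambda M')>\rk M$ for generic $\lambda$.
Hence if $M$ has maximum rank in a linear space of matrices, then $M'(\ker M)\subseteq\im M$ for every $M'$ in that space.
\end{lemma}

The next lemma turns a suitable border CPD into an exact one.
It is \cite[Lemma 2.1]{bm} with an added parameter.

\begin{lemma}\label{lem:lift}
Let $\Psi(z,x)$ be a polynomial map from $\F^N\times\F$ to a vector space, and suppose that its derivative in $z$ is surjective at $(z_0,0)$.
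Let $\Omega$ be an open neighborhood of $(z_0,0)$.
Then every point in some neighborhood of $\Psi(z_0,0)$ equals $\Psi(z,x)$ for some $(z,x)\in\Omega$ with $x\ne0$.
\end{lemma}
\begin{proof}
The map $(z,x)\mapsto(\Psi(z,x),x)$ is smooth near $(z_0,0)$, and smooth maps are open.
So the image of $\Omega$ contains an open neighborhood of $(\Psi(z_0,0),0)$.
If an open set contains $(T,0)$, it also contains $(T,x)$ for some $x\neq0$.
\end{proof}

A derivative that is almost surjective can be repaired with few terms:

\begin{lemma}\label{lem:fill}
Let $\mathcal E\subseteq\F^{m\times n\times p}$ be a subspace of codimension at most $k^2$, where $k\ge1$.
Then $\mathcal E+\mathcal J=\F^{m\times n\times p}$ for some subspace $\mathcal J$ whose elements all have rank at most $3pk$.
\end{lemma}
\begin{proof}
Start with $\mathcal J=0$, and let $\Phi$ be the space of trilinear forms vanishing on $\mathcal E+\mathcal J$.
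Choose $a$ to maximize the rank $\rho$ of the map $f\mapsto f(a,\cdot,\cdot)$ on $\Phi$, and add $a\otimes\F^n\otimes\F^p$ to $\mathcal J$.
This lowers $\dim\Phi$ by $\rho$.
Repeat until a step has $\rho<k$, which takes at most $k+1$ steps.

By Lemma \ref{lem:max}, all bilinear forms $f(a',\cdot,\cdot)$ with $f$ in the final $\Phi$ lie in one space of dimension $\rho$.
Choose $\rho$ pairs $(b,c)$ on which no nonzero member of that space vanishes simultaneously.
Adding the spaces $\F^m\otimes b\otimes c$ to $\mathcal J$ makes $\Phi=0$.
Elements of $\mathcal J$ have rank at most $(k+1)p+k$.
\end{proof}

We also need two results on spaces of matrices.

\begin{theorem}[\cite{dm,iqs}]\label{thm:dm}
Let $M$ be a matrix of linear forms with at most $s$ rows and at most $s$ columns.
Let $r_k$ be the largest rank obtained by substituting $k\times k$ matrices for the variables.
For $k\ge s$, the ratio $r_k/k$ equals the noncommutative rank of $M$, so $r_k/k\ge r_m/m$ for every $m\ge1$.
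\end{theorem}

\begin{theorem}[\cite{lovasz}]\label{thm:lovasz}
Suppose a space of $n\times n$ matrices is spanned by rank-1 matrices and has maximum rank $n-e$.
Then there are spaces $P$ of rows and $Q$ of columns with $\dim P+\dim Q=n+e$ such that $PMQ=0$ for every $M$ in the space.
\end{theorem}

\section{Appending slices}\label{sec:append}
\subsection{Block-diagonal tensors}
We call a tensor \textit{block-diagonal} if it is so as a matrix of vectors.
The blocks may be rectangular, and they all share the last axis.
A \textit{grid} is a set of $L^p$ blocks labelled by the vectors $y\in\Gamma^p$, where $\Gamma\subseteq\F$ has $L$ elements.

\begin{lemma}\label{lem:grid}
Let $D$ be block-diagonal with $p$ coordinate slices, and suppose its blocks form a grid and have size at most $r\times r$.
There is a tensor $E$ of rank at most $prL^{p-1}$ such that the $(y,y')$ block of $D-E$
\begin{itemize}
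\item has all entries in $\F e_h$, if $y$ and $y'$ differ in coordinate $h$ and in no other;
\item is zero otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
By padding with zeros, assume all blocks are $r\times r$.
Take a coordinate $h$ and a grid line in direction $h$, and let $M_y$ be slice $h$ of block $y$.
Form the matrix whose $(y,y')$ block is $M_{y'}$ when $y,y'$ both lie on the line, and zero otherwise.
It has rank at most $r$.
Tensor it with $e_h$, and let $E$ be the sum over all $pL^{p-1}$ lines.
\end{proof}

\begin{lemma}\label{lem:block}
Fix $p$ and $r$. Let $D\in\F^{m\times n\times p}$ be block-diagonal with blocks of size at most $r\times r$.
\begin{enumerate}
\item[(a)] $\rk(D)\le(1+o(1))(m+n)$.
\item[(b)] Let $E_1,\dots,E_\ell$ be rank-1 tensors, each supported in a diagonal block, and put $\mathcal T=\tg(D)+\sum_i\tg(E_i)$.
Suppose that $\mathcal T$ contains every tensor supported in an off-diagonal block, once entries are reduced modulo some 2-dimensional space $C_0\subseteq\F^p$.
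Then all tensors in a neighborhood of $D$ have rank at most $\ell+(1+o(1))(m+n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $L$ and divide the blocks into grids, filling the last grid with empty blocks.
Choose a generic $c\in\F^p$ for each grid, and attach the vector $c+y$ to the block with label $y$ in that grid.

Let $\mathcal N$ be the space of tensors in which each entry lies in the span of the vectors attached to its row and to its column.
Every element of $\mathcal N$ has rank at most $m+n$, with one term per row and one per column.
By Lemma \ref{lem:grid}, every tensor with the block structure of $D$ has the form $N+E$, where $N\in\mathcal N$ and $\rk(E)\le pr(m+n)/L+O(1)$.
Since $L$ is arbitrary, (a) follows.

For (b), write $D-\sum_iE_i=N_0+E$ in this way.
The space $\mathcal T$ is the direct sum of its parts in the individual blocks, and the hypothesis is an open condition on $C_0$.
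Vectors attached to different grids span a generic plane.
Hence $\mathcal T+\mathcal N$ contains every block that joins two different grids, so it has codimension $O(m+n)$.
Complete it with a space $\mathcal J$ from Lemma \ref{lem:fill}, and consider
\[G(N+E)H+\sum_iG_iE_iH_i+J\qquad(N\in\mathcal N,\ J\in\mathcal J).\]
When all the matrices are identities, $N=N_0$ and $J=0$, this expression equals $D$ and has surjective derivative.
Its rank never exceeds $m+n+\ell+\rk(E)+O(\sqrt{m+n})$.
Apply Lemma \ref{lem:lift}.
\end{proof}

\subsection{The cost of further slices}
Suppose we have a CPD of some of the coordinate slices, and it uses the matrices $M_i$.
Subtracting $D=\sum_iM_i\otimes d_i$ changes only the third factors of its terms.
So we can \textit{append} further slices $T'$ at the cost of $\rk(T'+\lambda D)$ new terms, for any scalar $\lambda$.
If all tensors near $D$ have rank at most $R$, then this cost is at most $R$ for generic $\lambda$.

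\begin{lemma}\label{lem:append}
Given a CPD that uses a frame, we can append
\begin{enumerate}
\item[(a)] \textup{(\cite{as})} any 2 slices with $n$ terms, whose matrices again form a frame;
\item[(b)] any 7 slices with $\frac72n+o(n)$ terms.
\end{enumerate}
Hence for fixed $t\ge6$, we can append any $t$ slices with $\frac t2n+o(n)$ terms.
\end{lemma}
\begin{proof}
Change bases so that the frame is $e_i\otimes e_i$.
For (a), let $D$ consist of the identity and a diagonal matrix with distinct entries.
Every nearby pair is equivalent to a pair of diagonal matrices.

For (b), we may assume $n$ is even, since one row and one column cost $O(1)$ terms.
Take $a_0,a_1,a_2$ spanning $\F^2$ with $a_0+a_1+a_2=0$.
Give each $2\times2$ diagonal block its own generic vectors $d,c_0,c_1,c_2\in\F^7$.
Let $D$ be $I_2\otimes d$ on that block, and place there the three rank-1 tensors $a_i\otimes a_i\otimes c_i$.
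Thus $\ell=\frac32n$, and it remains to check the hypothesis of Lemma \ref{lem:block}(b).

Consider an off-diagonal block whose rows have vectors $d,c_i$ and whose columns have vectors $d',c'_j$.
The space $\tg(D)$ covers all multiples of $d$ and $d'$.
Modulo $d,d'$ and a fixed plane $C_0$, the $c_i$ form a basis, and $c'_j=\sum_i\gamma_{ij}c_i$ with $\gamma$ generic.
We must show that a trilinear form $f$ on $\F^2\times\F^2\times\F^3$ is zero if
\[f(a_i,\cdot,c_i)=0\quad\text{and}\quad f(\cdot,a_j,c'_j)=0\qquad\text{for all }i,j.\]
The first condition gives $f(a,b,c_i)=\det(a_i,a)\beta_i(b)$ for some linear forms $\beta_i$.
The second says that $\gamma_{ij}\beta_i(a_j)$ is a number $\lambda_j$ independent of $i$.
Summing $\beta_i(a_j)$ over $j$ gives $\sum_j\lambda_j/\gamma_{ij}=0$ for each $i$.
The matrix $[1/\gamma_{ij}]$ is invertible, so all $\lambda_j$ vanish and $f=0$.
\end{proof}

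Slices that are simple on a subspace cost less than $\frac n2$ terms each:

\begin{lemma}\label{lem:save}
Fix $\varepsilon>0$ and $j\ge1$.
Let $T'\in\F^{n\times n\times4j}$, let $W\subseteq\F^n$ have dimension $k\ge\varepsilon n$, and let $T'|_W\in\F^{n\times k\times4j}$ be the restriction of the slices to $W$.
Given a CPD that uses a frame, we can append $T'$ together with any 2 other slices, using at most
\[(2j+1)n-(j-2)k+\rk(T'|_W)+o(n)\]
terms. The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
Append the 2 other slices by Lemma \ref{lem:append}(a), with matrices $a_i\otimes b_i$.
Let $\pi$ be the projection along $W$ onto a generic complement $W'$.
Replace each row $b_i$ by $b_i\pi$.
The error has shape $n\times k\times2$ and costs $2k$ terms.
Also spend $\rk(T'|_W)$ terms on $T'(I-\pi)$.

What remains is $T'\pi$, which we split into $j$ tensors of shape $n\times(n-k)\times4$.
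The CPD now uses matrices $a_i\otimes\bar b_i$ of this format, where the $a_i$ form a basis and the $\bar b_i=b_i|_{W'}$ are generic.
It suffices to append each of the $j$ tensors with $2n-k+o(n)$ terms.

Let $K_s$ be the $(s+1)\times s\times2$ Kronecker block, whose slices multiply a binary form of degree $s-1$ by each of the two variables.
Let $D$ be the sum of $k$ such blocks that has shape $n\times(n-k)\times2$ and block sizes differing by at most one.
Then $\tg(D)$ is the whole space, as is classical.
Indeed, the map $(G,H)\mapsto GK_s+K_{s'}H$ has source dimension minus target dimension equal to $s'-s+1$.
Its kernel corresponds to multiplication by forms of degree $s'-s$, so it is surjective when $s'\ge s-1$.

It follows that the tensors equivalent to $D$ form an open set.
By interpolation, $D$ has a rank-$n$ CPD whose first factors form a basis.
Hence $\sum_ia_i\otimes\bar b_i\otimes d_i$ is equivalent to $D$ for generic $\bar b_i$ and $d_i$.
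Pad $D$ with two zero slices and let $C_0$ be the span of their coordinates.
The blocks have bounded size, so Lemma \ref{lem:block}(b) with $\ell=0$ gives the required cost.
\end{proof}

\section{The first slices}\label{sec:first}
Fix $q\ge1$ and $L\ge2$ throughout this section.
Let $Z=(Z_1,\dots,Z_q)$ be a tuple of $n\times n$ matrices, viewed as a module over the free algebra on $q$ generators.
For $\psi\in\F^{q+1}$ write $Z(\psi)=\psi_0I+\sum_h\psi_hZ_h$.

\begin{definition}
The \textit{multiplicity} $\mu(Z)$ is the largest value of $\dim\Hom(S,Z)$ or $\dim\Hom(Z,S)$ over all simple modules $S$ of dimension at most $L$.
\end{definition}

Equivalently, $\mu(Z)$ is the largest $\kappa$ for which $Z$ or its transpose has an invariant subspace isomorphic to $S^{\oplus\kappa}$, for some such $S$.
Our goal is the following.

\begin{theorem}\label{thm:first}
Suppose the first $q+1$ coordinate slices of $T\in\F^{n\times n\times(2q+2)}$ are $I,Z_1,\dots,Z_q$.
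Then $T$ has a CPD that uses a frame and has rank at most
\[(q+1)n+\mu(Z)+(6q+7)\frac nL+O(\sqrt n).\]
\end{theorem}

\subsection{Multiplicity}
For a module $S$ of dimension $s$, the space $\Hom(S,Z)$ is the kernel of
\[\Lambda_S:(\F^n)^s\to(\F^n)^{qs},\qquad\theta\mapsto(Z_h\theta-\theta S_h)_h,\]
where $\theta$ is viewed as an $n\times s$ matrix.
Up to isomorphism, only finitely many simple $S$ have $\ker\Lambda_S\ne0$.

\begin{lemma}\label{lem:perturb}
If $\mu(Z)>L$, then adding a generic rank-1 tensor to $Z$ lowers $\mu(Z)$.
\end{lemma}
\begin{proof}
Replace $Z_h$ by $Z_h+c_huv$, where $u$ is a column and $v$ is a row.
This adds $\theta\mapsto(c_huv\theta)_h$ to $\Lambda_S$.
Let $S$ be simple of dimension at most $L$.

If $\ker\Lambda_S=0$, then $\theta\mapsto v\theta$ is injective on the new kernel, which therefore has dimension at most $L$.
Otherwise take $0\ne\theta\in\ker\Lambda_S$.
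Since $S$ is simple, $\theta$ is injective, so the tuples $(c_huv\theta)_h$ span $(\F^n)^{qs}$.
As $\Lambda_S$ is not surjective, Lemma \ref{lem:max} shows that a generic change shrinks its kernel.
The same argument applies to the transpose.
\end{proof}

Given $\psi^1,\dots,\psi^L$, define the matrices $w_0=I$ and $w_j=Z(\psi^j)w_{j-1}$.
The \textit{chain} starting at a column $\xi$ is the list $w_0\xi,\dots,w_L\xi$.

\begin{lemma}\label{lem:indep}
Let $Q$ be a space of rows with $\dim Q>L\mu(Z)$.
For generic $\psi^1,\dots,\psi^L$, no nontrivial linear combination $w$ of $w_0,\dots,w_L$ satisfies $Qw=0$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the unital algebra generated by the $Z_h$.
Work modulo the right ideal $\mathcal I=\{w\in\mathcal A:Qw=0\}$.
If the claim fails, there is an $i$ with $1\le i\le L$ such that $w_i\in\operatorname{span}(w_0,\dots,w_{i-1})$ for generic parameters.

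Continue the sequence with further generic $\psi^j$.
Apply this relation to $i$ consecutive parameters, and multiply on the right by $w_{j-i}$.
This gives $w_j\in\operatorname{span}(w_{j-i},\dots,w_{j-1})$.
By induction, every $w_j$ lies in $\operatorname{span}(w_0,\dots,w_{i-1})$.

Now fix generic $\psi^1,\dots,\psi^{i-1}$ and vary the later parameters.
For $j=i-1+n^2$, the resulting matrices $w_j$ span $\mathcal Aw_{i-1}$, which equals $\mathcal A$ because $w_{i-1}$ is invertible.
Hence $\dim\mathcal A/\mathcal I\le L$.
The space $Q$ embeds in the space of homomorphisms from $\mathcal A/\mathcal I$ to the module of rows.
Since $\mathcal A/\mathcal I$ has at most $L$ composition factors, each of dimension at most $L$, we get $\dim Q\le L\mu(Z)$, a contradiction.
\end{proof}

\subsection{Chains}
We first show that chains can nearly fill the space.
Put $\nu=(q+1)^L(L+1)+1$.

\begin{lemma}\label{lem:tile}
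Let $g\ge1$, $K=g(L+1)$ and $m=\lfloor n/K\rfloor$.
Choose $g$ generic parameter sequences $(\psi^1,\dots,\psi^L)$, and $m$ generic starting columns for each.
The $Km$ columns in these chains span a space of dimension at least $Km-(\nu-1)m-L\mu(Z)$.
\end{lemma}
\begin{proof}
It suffices to find one such choice.
We treat the $g$ sequences in turn; let $E$ be the span obtained so far.
If $E$ has codimension at most $(\nu-1)m+L\mu(Z)$, we are done.
Otherwise we show that the next $(L+1)m$ columns can be made independent modulo $E$.

Products of at most $L$ of the $Z_h$ span a space of dimension at most $(q+1)^L$.
Call a matrix in this space \textit{small} if it has rank at most $(L+1)m$ modulo $E$.
The images of all small matrices together span at most $(\nu-1)m$ dimensions modulo $E$.
So the rows that annihilate both $E$ and these images form a space $Q$ with $\dim Q>L\mu(Z)$.
By Lemma \ref{lem:indep}, we can choose the next sequence so that no nontrivial combination of $w_0,\dots,w_L$ is small.

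Choose $\xi_1,\dots,\xi_m$ to maximize the rank of the map $\eta\mapsto\sum_{j,l}\eta_{jl}w_j\xi_l\bmod E$.
If $\eta$ is in its kernel, then Lemma \ref{lem:max}, applied to a change in $\xi_l$ alone, shows that $\sum_j\eta_{jl}w_j$ is small.
Hence $\eta=0$.
\end{proof}

The next lemma transfers this information from about $n$ columns to a bounded number of them.
Let $U:\mathcal X\to\F^{n\times K}$ and $V:\mathcal Y\to\F^{K\times n}$ be linear maps.
An \textit{instance of width $k$} consists of the matrices
\[\mathbf U=[\,U(\xi_1)\mid\dots\mid U(\xi_k)\,]\in\F^{n\times Kk},\qquad
\mathbf V=[\,V(\zeta_1)^\intercal\mid\dots\mid V(\zeta_k)^\intercal\,]^\intercal\in\F^{Kk\times n}.\]
They act on tuples of vectors componentwise.

\begin{lemma}\label{lem:transfer}
Fix $K$, $s\le t$ and $k\ge tK$, and let $n$ be large.
Suppose that in some instance of width $m=\lfloor n/K\rfloor$, both matrices have rank at least $n-\nu m$.
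Let $A:(\F^n)^t\to(\F^n)^s$ and $B:(\F^n)^t\to(\F^n)^t$ be linear maps with $\ker A\cap\ker B=0$.
Then a generic instance of width $k$ satisfies
\[\dim\{z\in(\F^{Kk})^t:\ B\mathbf Uz=0,\ \mathbf VA\mathbf Uz=0\}\le3t\nu k.\]
\end{lemma}
\begin{proof}
It suffices to find one such instance.
Let $A_{ab},B_{ab}$ be the $n\times n$ blocks of $A,B$.
Each entry of $V(\zeta)A_{ab}U(\xi)$ is a bilinear form, hence a linear map $\mathcal X\to\mathcal Y^*$.
Each column of $B_{ab}U(\xi)$ is a linear map $\mathcal X\to\F^n$.
Let $\mathcal M$ be the span of all these maps, with common target $\mathcal Y^*\oplus\F^n$.
Its dimension is bounded.

While $\mathcal M$ contains a nonzero map of rank at most $k\dim\mathcal M$, replace $\mathcal X$ by the kernel of that map.
Each step lowers $\dim\mathcal M$, so $\mathcal X$ loses only $O(1)$ dimensions.
The hypothesis at width $m$ therefore still holds, with ranks at least $n-\nu m-O(1)$.

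Choose $\xi_1,\dots,\xi_k$ to maximize the rank of the map $(M_j)_j\mapsto\sum_jM_j\xi_j$ on $\mathcal M^k$.
By Lemma \ref{lem:max}, each component of a kernel element has rank at most $k\dim\mathcal M$.
So this map is injective, which has two consequences:
\begin{itemize}
\item $\ker B\mathbf U=E\otimes\F^k$, where $E=\{z\in(\F^K)^t:BU(\xi)z=0\text{ for all }\xi\}$.
\item If the $\beta_l$ form a basis of the span of our bilinear forms, then we can choose $\zeta_1,\dots,\zeta_k$ to give the matrices $[\beta_l(\zeta_i,\xi_j)]_{i,j}$ any values we like.
\end{itemize}

The restriction of $V(\zeta)AU(\xi)$ to $E$ is a matrix of linear forms in the $\beta_l$, with at most $tK$ rows and columns.
An instance substitutes the matrices $[\beta_l(\zeta_i,\xi_j)]_{i,j}$ into it.
At width $m$, the matrix $\mathbf U$ sends $E\otimes\F^m$ into $\ker B$, on which $A$ is injective.
So the substituted matrix has a kernel of dimension at most
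\[t\dim\ker\mathbf U+s\dim\ker\mathbf V\le2t\nu m+O(1)\le3t\nu m.\]
By Theorem \ref{thm:dm}, some substitution of $k\times k$ matrices has a kernel of dimension at most $3t\nu k$.
The second consequence realizes that substitution, and the first identifies its kernel with the space in the statement.
\end{proof}

\begin{definition}
A \textit{chain system} of size $r$ for $Z$ consists of columns $u_0,\dots,u_{r-1}$ and rows $v_0,\dots,v_{r-1}$ such that the matrix $[v_iu_j]$ is invertible.
Each index is declared \textit{linked} or \textit{loose}.
A linked index $i$ comes with a vector $\psi^i\notin\F e_0$ such that
\[u_{i+1}=Z(\psi^i)u_i,\qquad v_{i+1}=v_iZ(\psi^i).\]
The \textit{remainder} $Z'$ is the tuple of operators on $W=\bigcap_i\ker v_i$ obtained by applying $Z_h$ and then projecting to $W$ along the $u_i$.
\end{definition}

The key point is that we can split off a chain system while barely raising the multiplicity.

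\begin{lemma}\label{lem:step}
There are constants $r$ and $\mu_0\ge L$, depending only on $q$ and $L$, with the following property.
Fix $b$, let $n$ be large, and suppose $\mu(Z)\le\mu_0$.
Then $Z$ has a chain system of size $r$ with at most $r/L$ loose indices and with $\mu(Z')\le\mu_0+r/L$.
Its columns and its rows can be taken from any prescribed subspaces of codimension at most $b$.
\end{lemma}
\begin{proof}
For a large constant $g$, set $K=g(L+1)$, $k=qLK$, $r=Kk$ and $\mu_0=qLr$.
Choose $g$ generic parameter sequences.
Let $U$ send $g$ starting columns to the $K$ columns of their chains.
Define $V$ in the same way for rows, using $Z^\intercal$ and the same parameters.
Restrict their domains so that all outputs lie in the prescribed subspaces; this removes $O(1)$ dimensions.
By Lemma \ref{lem:tile}, the rank hypothesis of Lemma \ref{lem:transfer} holds.
Take a generic instance of width $k$.

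Lemma \ref{lem:transfer} with $t=1$, $A=I$ and $B=0$ shows that $\mathbf{VU}$ has corank $c\le3\nu k$.
Next, for a simple module $S$ of dimension $s\le L$, let
\[\mathcal H_S=\{\theta:\ \mathbf V\theta=0,\ \Lambda_S\theta\in(\im\mathbf U)^{qs}\}.\]
Suppose $S$ is one of the finitely many with $\ker\Lambda_S\ne0$.
Choose $A$ with $\Lambda_SA\Lambda_S=\Lambda_S$, and put $B=I-\Lambda_SA$.
The map $\theta\mapsto\theta-A\Lambda_S\theta$ sends $\mathcal H_S$ into $\ker\Lambda_S$.
If $\theta$ is in its kernel and $\Lambda_S\theta=\mathbf Uz$, then $\theta=A\mathbf Uz$, $B\mathbf Uz=0$ and $\mathbf VA\mathbf Uz=0$.
Lemma \ref{lem:transfer} with $t=qs$ therefore gives
\[\dim\mathcal H_S\le\mu_0+3qL\nu k.\]

Keep the columns and rows that form an invertible submatrix of $\mathbf{VU}$ of size $r-c$.
Replace the other $c$ columns and $c$ rows by generic vectors from the prescribed subspaces.
The pairing between those subspaces has rank at least $n-2b$, so $\mathbf{VU}$ becomes invertible.
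Declare loose the ends of the chains, the indices where a replacement was made, and the indices just before those.
This gives at most $r/(L+1)+4c$ loose indices.

The replacement raises $\dim\mathcal H_S$ by at most $(q+1)Lc$, and afterwards $\mathcal H_S=\Hom(S,Z')$.
For all other $S$, the map $\Lambda_S$ is injective, so $\dim\mathcal H_S\le qLr=\mu_0$.
The same bounds hold for the transpose.
Finally, $\nu$ does not depend on $g$, and $k/r\to0$ as $g\to\infty$.
So both claimed bounds hold when $g$ is large enough.
\end{proof}

\subsection{From chains to a CPD}
\begin{proof}[Proof of Theorem \ref{thm:first}]
Write $p=2q+2$.

\medskip\noindent\textit{Step 1: choose bases.}
By Lemma \ref{lem:perturb}, at most $\mu(Z)$ rank-1 changes bring the multiplicity down to $\mu_0$ or less.
Split off a chain system by Lemma \ref{lem:step}, and call it a block.
Restore the bound $\mu_0$ by at most $r/L$ rank-1 changes supported in the remainder, and repeat on the remainder.

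Group consecutive blocks into grids of $L^p$ blocks, and number the grids $t=1,2,\dots$
Choose each new block so that all entries of $T$ joining it to earlier blocks of its grid vanish.
This imposes at most $b=prL^p$ linear conditions on its columns, and as many on its rows.
Stop at the end of a grid when only $O(1)$ dimensions remain.
These form a final block of loose indices.

Let $\widetilde T$ be the modified tensor; from now on $Z$ denotes its slices $1,\dots,q$.
We have $\rk(T-\widetilde T)\le\mu+n/L$, where $\mu$ is the original multiplicity.
Extend each row $v_i$ by zero on the earlier blocks, and write all tensors in the row basis $(v_i)$ and the column basis $(u_i)$.

For a linked index $i$, let
\[P_i=\Big\{c\in\F^p:\ c_0=0,\ \textstyle\sum_{h\le q}\psi^i_hc_h=0\Big\},\]
which has dimension $2q$.
For loose $i$, define $P_i$ using any $\psi^i\notin\F e_0$.
If $i$ is linked, then $u_i$ and $Z(\psi^i)u_i$ lie in the sum of the block of $i$ and the earlier blocks.
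The same is true for rows. Hence
\begin{equation}\label{eq:pattern}
\widetilde T_{i,j},\ \widetilde T_{j,i}\in P_i\qquad\text{whenever $i$ is linked and $j$ is in a later block.}
\end{equation}

Let $\mathcal N$ be the space of tensors $N$ supported on the grids such that
\begin{itemize}
\item $N_{i,j},N_{j,i}\in P_i$ whenever $j$ is in a later grid than $i$;
\item within each grid, $N$ has the pattern described in Lemma \ref{lem:grid}.
\end{itemize}
Let $\mathcal J_0$ be the space of tensors supported in the union of the loose rows and loose columns.
Its elements have rank at most $2pn/L+O(1)$.
Since $\widetilde T$ is block-diagonal within each grid, \eqref{eq:pattern} and Lemma \ref{lem:grid} give
\[\widetilde T=N_0+E+J_0,\qquad N_0\in\mathcal N,\quad J_0\in\mathcal J_0,\quad\rk(E)\le pn/L.\]

\medskip\noindent\textit{Step 2: changes of basis supply the missing directions.}
For a tensor $Y$, record the residues of $Y_{i,j}$ and $Y_{j,i}$ modulo $P_i$, for all pairs in \eqref{eq:pattern}.
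We claim that $Y\in\tg(\widetilde T)$ can have arbitrary residues.

Fix a block, and let $W$ be the sum of the later blocks.
Let $G,H$ be operators on $\F^n$ that map this block into $W$ and vanish on all other blocks.
For a linked $i$ in this block, the residues in column $i$ of $G\widetilde T+\widetilde TH$ are given by the $W$-components of
\[Gu_i+Hu_i\qquad\text{and}\qquad Gu_{i+1}+Z(\psi^i)Hu_i.\]
We can prescribe them freely by choosing $Hu_i$ and then $Gu_{i+1}$, in increasing order of $i$.
The rows of this block get zero residues.
By \eqref{eq:pattern}, so do the rows and columns of all earlier blocks.
The transposed construction handles the rows of this block.
Treating the blocks from first to last proves the claim.

A tensor with zero residues lies in $\mathcal N+\mathcal J_0$, apart from its $O(n)$ entries inside the grids.
By Lemma \ref{lem:fill}, there is a space $\mathcal J\supseteq\mathcal J_0$, whose elements have rank at most $2pn/L+O(\sqrt n)$, such that
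\begin{equation}\label{eq:span}
\mathcal N+\mathcal J+\tg(\widetilde T)=\F^{n\times n\times p}.
\end{equation}

\medskip\noindent\textit{Step 3: a border CPD of rank $(q+1)n$ for $\mathcal N$.}
Every $P_i$ contains $e_{q+1},\dots,e_{2q+1}$.
For $1\le h\le q$ put $f_h=e_{q+1+h}$.
Extend these vectors to a basis of $P_i$ by $d_{i,1},\dots,d_{i,q}$, where $d_{i,1}=e_{q+1}$.
For an index $i$ in grid $t$, in the block labelled $y$, define
\[c_{i,1}=f_1+x^te_{q+1}+x^{t+1}y,\qquad c_{i,h}=f_h+x^td_{i,h}\quad(2\le h\le q).\]
If $j$ is in a later grid, then the vectors $c_{i,h}$ and $x^{-t}(c_{i,h}-c_{j,h})$ are polynomial in $x$, and at $x=0$ they form a basis of $P_i$.
If $j$ is in the same grid, in the block labelled $y'$, then $x^{-t-1}(c_{i,1}-c_{j,1})=y-y'$.

Working entry by entry, we thus find vectors $\alpha_{i,h},\beta_{i,h}$ over $\F[x,x^{-1}]$, depending linearly on $N\in\mathcal N$, such that
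\[\sum_{i,h}(\alpha_{i,h}\otimes e_i+e_i\otimes\beta_{i,h})\otimes c_{i,h}\]
is polynomial in $x$ and equals $N$ at $x=0$.
For a large enough integer $M$, the same is true of
\[\Theta(N,x)=x^{-M}\sum_i\Big(\sum_h(e_i+x^M\alpha_{i,h})\otimes(e_i+x^M\beta_{i,h})\otimes c_{i,h}\ -\ e_i\otimes e_i\otimes\sum_hc_{i,h}\Big).\]
Add the zero terms $e_i\otimes e_i\otimes0$ for the final block.
For $x\ne0$, the result is a CPD of rank at most $(q+1)n$ that uses a frame.

\medskip\noindent\textit{Step 4: make it exact.}
Consider the polynomial map
\[(G,H,N,J,x)\mapsto G\big(\Theta(N,x)+E+J\big)H\qquad(N\in\mathcal N,\ J\in\mathcal J).\]
It sends $(I,I,N_0,J_0,0)$ to $\widetilde T$.
By \eqref{eq:span}, its derivative in $(G,H,N,J)$ is surjective there.
Lemma \ref{lem:lift} gives a preimage of $\widetilde T$ with $x\ne0$ and with $G,H$ invertible.
The resulting CPD uses a frame.
Adding up the terms for $\Theta$, $E$, $J$ and $T-\widetilde T$ gives the stated bound, since $3p+1=6q+7$.
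\end{proof}

\section{Maximum rank}\label{sec:max}
\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{thm:main}]
After spending $d$ terms and changing bases, we may assume that one coordinate slice is $I$.
Fix $L\ge2$ and take $q=20$.
Pick two disjoint groups $Z,Y$ of 20 other coordinate slices, named so that $\mu(Z)\le\mu(Y)=:\kappa$.
Apply Theorem \ref{thm:first} to $I$, $Z$ and 21 further slices outside $Y$.
This decomposes 42 slices, using a frame, with at most
\[21n+\kappa+127n/L+o(n)\]
terms.

If $\kappa\le n/L$, append all remaining slices by Lemma \ref{lem:append}.

Otherwise, after transposing if necessary, $Y$ has an invariant subspace $W\cong S^{\oplus\kappa}$ with $\dim S\le L$.
Let $k=\dim W\ge\kappa$.
Apart from zero rows, $Y|_W$ is equivalent to a block-diagonal $k\times k\times20$ tensor with blocks of size at most $L$.
So $\rk(Y|_W)\le2k+o(n)$ by Lemma \ref{lem:block}(a).
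Lemma \ref{lem:save} with $j=5$ then appends $Y$ and two more slices with $11n-k+o(n)$ terms.
The saving $k$ cancels the loss $\kappa$.
Append the last $p-64\ge6$ slices by Lemma \ref{lem:append}.

In both cases $\rk(T)\le\frac p2n+d+128n/L+o(n)$, uniformly in $T$.
Since $L$ is arbitrary, the upper bound follows.
A generic tensor has an invertible slice, so \eqref{eq:count} gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $n-d$ be the largest rank of a slice.
By Theorem \ref{thm:main} we may assume $d>\frac6{13}n$.
After a generic change of basis on the last axis, every coordinate slice has rank $n-d$.

For a group of 12 coordinate slices, consider the larger of the dimensions of its common left kernel and its common right kernel.
Take two disjoint groups, for which these numbers are $k'\le k$.
Write the slices of the first group as rank factorizations $A_hB_h$.

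Let $n-e$ be the largest rank of $\sum_hA_hG_hB_h$ over all square matrices $G_h$, and take $P,Q$ from Theorem \ref{thm:lovasz}.
For each $h$, either $PA_h=0$ or $B_hQ=0$.
If both alternatives occur, then $n+e\le2d$.
Otherwise $P$ or $Q$ lies in a common kernel, and $e\le k'$.
Thus $e\le\max(k,2d-n)$.

Generic $G_h$ are diagonalizable, so we can choose the factorizations so that diagonal $G_h$ attain rank $n-e$.
These factorizations form a CPD of the first group with $12(n-d)$ terms.
By the Cauchy--Binet formula, some $n-e$ of the terms have independent first factors and independent second factors.
Adding $e$ zero terms completes a frame.
The number of terms is at most
\[12(n-d)+\max(k,2d-n)\le6n+\tfrac6{13}n+k.\]

Fix $\varepsilon>0$.
If $k\ge\varepsilon n$, apply Lemma \ref{lem:save} with $j=3$ to the second group and its common kernel of dimension $k$.
This appends 14 slices with $7n-k+o(n)$ terms.
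Whether or not $k\ge\varepsilon n$, finish by Lemma \ref{lem:append}.
The total is at most $(\frac p2+\frac6{13}+\varepsilon)n+o(n)$.
\end{proof}

\subsection{Barriers}
We have not determined the leading term of $\maxrank(n,n,p)$ itself.
Our chains require an invertible slice, and we do not know how to recover the $d$ terms that are spent to create one.

\begin{problem}
Over an algebraically closed field, is $\maxrank(n,n,p)=\frac p2n+o(n)$ for every fixed $p\ge4$?
\end{problem}

The threshold $70$ comes from keeping several groups of slices disjoint, and we have not optimized it.
Some threshold is necessary, since the conclusion of Theorem \ref{thm:main} is false for $p\le3$.

Finally, our proofs do not apply over finite fields, which are the main concern of \cite{yang}.
Lemma \ref{lem:lift} solves a system of polynomial equations, and the solution need not lie in the field generated by the entries of the tensor.

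\section{Conclusion}
For every fixed $p\ge70$ and every algebraically closed field, we show that the counting bound is asymptotically the maximum rank of an $n\times n\times p$ tensor with an invertible slice.
In the same setting, we improve the coefficient of $n$ in the Atkinson--Stephens--Lloyd bound for all tensors.

The proof rests on two facts.
A tuple of matrices with small multiplicity can be cut into short chains without much increase in multiplicity.
A tuple with large multiplicity contains a part that is cheap to decompose.
Extending the first fact to singular spaces of matrices appears to be the main step towards the full maximum rank problem for large fixed $p$.

\end{document}
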